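# Doubling Spectral Densities and Robustness of Support Vector Machines under Vanishing Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical robustness bounds for support vector machines (SVMs) with a Lipschitz continuous loss function diverge as the regularization parameter tends to zero, which is the limit needed for consistency. We determine which kernels give robustness in this limit, among all radial kernels that are positive definite in every dimension. We treat regression with a fixed kernel and a convex, Lipschitz continuous, distance-based loss. The ideal distribution has a bounded input density, an integrable response and a unique Bayes function. If the spectral density of the kernel is doubling, then the SVM converges to the Bayes function whenever contamination and regularization vanish, at any relative speed. Otherwise, along some sequence of regularization parameters, an arbitrarily small fraction of outliers makes the SVM arbitrarily large on all but an arbitrarily small fraction of the inputs. The second case includes every infinitely differentiable kernel of the class, and also some rough kernels. We further show that Wendland's compactly supported kernels fail in the same way in dimension at least three, although they generate the same function spaces as robust Matérn kernels.

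**Keywords:** breakdown, doubling condition, maximum bias, robustness, support vector machines

## 1. Introduction

Consider an input $X\in\mathbb R^d$ and a response $Y\in\mathbb R$ with unknown joint distribution $\mathrm P$. A prediction $t$ of $y$ is judged by a loss $L(y,t)=\psi(t-y)$. Throughout the paper, $\psi:\mathbb R\to[0,\infty)$ is convex and Lipschitz continuous with constant $|L|_1$, $\psi(0)=0$, and $\psi(r)\to\infty$ for $|r|\to\infty$. The pinball, $\underline\varepsilon$-insensitive, Huber and logistic losses are of this form.

Let $k(x-x')$ be a bounded continuous kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H$, and let $\lambda>0$. The support vector machine $f_{\mathrm P,\lambda}$ is the minimizer in $\mathcal H$ of

$$\mathbb E_{\mathrm P}\big[L(Y,f(X))-L(Y,0)\big]+\lambda\|f\|_{\mathcal H}^2 .$$

Subtracting $L(Y,0)$ makes this meaningful for every distribution (Christmann et al., 2009). In practice $\mathrm P$ is replaced by the empirical distribution $\mathrm D_n$ of $n$ observations, and consistency is obtained by letting $\lambda=\lambda_n$ tend to zero.

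The robustness theory of SVMs mostly concerns a fixed $\lambda$. Christmann and Steinwart (2007) obtained bounded influence functions for smooth losses, together with bias bounds of the type

$$\|f_{\mathrm P',\lambda}-f_{\mathrm P,\lambda}\|_{\mathcal H}\le \lambda^{-1}|L|_1\sqrt{k(0)}\,\|\mathrm P'-\mathrm P\|_{\rm tv}. \tag{1}$$

Christmann and Van Messem (2008) introduced the Bouligand influence function in order to treat non-smooth losses. They also expected the fast decay of the Gaussian kernel to keep the effect of a contamination approximately local. This theory asks little more of the kernel than boundedness and continuity.

Because of the factor $\lambda^{-1}$, such bounds do not tell whether an SVM can learn and resist gross errors at the same time. Hable and Christmann (2011) showed that qualitative robustness, in terms of the Prokhorov metric and the norm of $\mathcal H$, is lost if $\lambda_n\to0$. That result does not exclude good predictions at most inputs under gross errors. Moradi et al. (2025) proved positive results for univariate cubic smoothing splines, with bounded outliers and with $\lambda$ adapted to their number. We ask for a necessary and sufficient condition on the kernel, without a bound on the outliers and without a link between $\lambda$ and the amount of contamination.

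Let us recall some facts on radial kernels. By Schoenberg (1938), the non-constant continuous radial kernels that are positive definite in every dimension are

$$k(x)=\int_{[0,\infty)}e^{-\gamma|x|^2}\,d\rho(\gamma), \tag{2}$$

where $\rho$ is a finite measure not concentrated at $0$. We denote this class by $\mathcal K$. It contains the Gaussian, Laplace, Matérn, power exponential and inverse multiquadric kernels. On $\mathbb R^d$ we have $k(x)=\int e^{ix\cdot\xi}\,dm(\xi)$ with $dm=\rho(\{0\})\,d\delta_0+(2\pi)^{-d}\kappa(|\xi|)\,d\xi$. The *spectral density*

$$\kappa(r)=\int_{(0,\infty)}(\pi/\gamma)^{d/2}e^{-r^2/(4\gamma)}\,d\rho(\gamma),\qquad r>0, \tag{3}$$

is positive and decreasing. We call it *doubling* if

$$\sup_{r\ge1}\ \kappa(r)/\kappa(2r)<\infty .$$

We will show that within $\mathcal K$, and for the distributions specified in Definition 1, this condition separates robustness from complete failure. We will also show that outside $\mathcal K$ robustness cannot be read off from the RKHS as a set of functions.

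Several ideas in the proofs have precedents. It is known that the breakdown of $L_1$-regression depends on how strongly the admissible functions can concentrate, see He et al. (1990) for linear models and Donoho and Logan (1992) for band-limited signals. For second order equations with an absorption term, $L_1$-bounds follow from the maximum principle (Brezis and Strauss, 1973). Our operators are non-local and of arbitrary order, so we use local energy estimates in the spirit of Bernis (1982), together with a Calderón–Zygmund decomposition and a stopping argument. The negative results borrow a device of Donnelly and Fefferman (1988) for holomorphic functions and the random translates of Stein (1961). To our knowledge, neither the criterion nor the result on Wendland kernels has appeared before.

Section 2 states the main results, Section 3 applies them to specific kernels, and Section 4 discusses their scope. The proofs are collected in the Appendix.

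## 2. Main Results

We call $\mathrm P$ *regular* if the following three conditions hold:

- the marginal distribution $\mathrm P_X$ has a bounded Lebesgue density $p$;
- $\mathbb E_{\mathrm P}|Y|<\infty$;
- the inner risk $C_x(t):=\int L(y,t)\,d\mathrm P(y|x)$ has a unique minimizer $f^*(x)$ for $\mathrm P_X$-almost all $x$.

Neither $p$ nor the Bayes function $f^*$ has to be continuous, and the support of $p$ is arbitrary. The contaminating distributions are not restricted at all.

**Definition 1** *Let $\mathrm P$ be regular.*

1. *The SVM is **robustly consistent** at $\mathrm P$ if $f_{\mathrm P_n,\lambda_n}\to f^*$ in $\mathrm P_X$-probability whenever $\|\mathrm P_n-\mathrm P\|_{\rm tv}\to0$ and $\lambda_n\to0$.*
2. *The SVM **collapses** at $\mathrm P$ along a null sequence $(\lambda_n)$ if, for all $\varepsilon\in(0,1)$ and $t>0$,*
$$\lim_{n\to\infty}\ \sup_{\mathrm Q}\ \mathrm P_X\big(|f_{(1-\varepsilon)\mathrm P+\varepsilon\mathrm Q,\lambda_n}|>t\big)=1,$$
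*where $\mathrm Q$ runs through all distributions on $\mathbb R^d\times\mathbb R$.*

A fraction $\varepsilon$ of outliers can outvote the good data on a region with probability of order $\varepsilon$. We therefore use convergence in probability, which tolerates local damage. Collapse means that the damage spreads to nearly all inputs, however small $\varepsilon$ is. By a diagonal argument, it excludes robust consistency.

**Theorem 2** *Let $d\ge1$ and $k\in\mathcal K$, and let $L$ be as in Section 1.*

1. *If $\kappa$ is doubling, then the SVM is robustly consistent at every regular $\mathrm P$.*
2. *If $\kappa$ is not doubling, then there is a null sequence $(\lambda_n)$ along which the SVM collapses at every regular $\mathrm P$. If $\kappa(r)=O(e^{-cr})$ as $r\to\infty$ for some $c>0$, then every null sequence has this property.*

Hence there is no intermediate case, and the outcome depends neither on the loss nor on the regular distribution.

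**Remark 3** *The following two statements supplement Theorem 2.*

1. *If $\kappa$ is doubling and $\mathrm P$ is regular, then the maximum bias vanishes uniformly in the regularization parameter: for all $t>0$,*
$$\lim_{\varepsilon\downarrow0}\ \sup_{\lambda>0}\ \sup_{\|\mathrm P'-\mathrm P\|_{\rm tv}\le\varepsilon}\mathrm P_X\big(|f_{\mathrm P',\lambda}-f_{\mathrm P,\lambda}|>t\big)=0 .$$
2. *If $\kappa$ is neither doubling nor exponentially decaying, then the outliers need not move to infinity as $\lambda_n\to0$. For given $\varepsilon,t,\delta>0$, a single response value $M$, independent of $n$, makes the probability in Definition 1 eventually larger than $1-\delta$.*

The doubling condition has the following interpretation. An SVM can cheaply use the frequencies $r$ with $\kappa(r)\gg\lambda$, and can hardly use those with $\kappa(r)\ll\lambda$. If $\kappa$ drops steeply within one octave, then the fit is nearly band-limited for suitable $\lambda$. It can then follow a fine grid of outliers, but it cannot return to the good data between them. If $\kappa$ is doubling, higher frequencies are only polynomially more expensive, and the good data force the fit to use them.

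One might hope to confine the effect of outliers by a compactly supported kernel. The standard examples are the kernels $k(x)=\phi_{d,j}(|x|)$, $j=0,1,2,\dots$, of Wendland (2005), where

$$\phi_{d,j}=I^j\big[(1-r)_+^{\lfloor d/2\rfloor+j+1}\big],\qquad (I\phi)(r)=\int_r^\infty s\,\phi(s)\,ds .$$

For $d\ge3$, their Fourier transforms lie between two positive multiples of $(1+|\xi|)^{-d-2j-1}$ (Wendland, 2005, Thm. 10.35).

**Theorem 4** *Let $d\ge3$, $j\ge0$ and $k(x)=\phi_{d,j}(|x|)$ on $\mathbb R^d$, and let $L$ be as in Section 1. Then the SVM collapses at every regular $\mathrm P$ along every null sequence.*

The Matérn kernel with smoothness $j+\frac12$ has the same RKHS, with an equivalent norm, and Theorem 2 shows that it is robustly consistent. Thus robustness is a property of the kernel and not of the function space. Theorem 4 also shows that the assumption $k\in\mathcal K$ cannot simply be dropped from part 1 of Theorem 2.

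These results carry over to empirical SVMs. We call $(\lambda_n)$ *admissible* if $\lambda_n\to0$ and $n\lambda_n^2\to\infty$.

**Corollary 5** *Let $\mathrm P$ be regular. Let $\mathrm D_n$ be the empirical distribution of $n$ independent observations from a distribution $\mathrm P_n$, and let $X\sim\mathrm P_X$ be independent of them.*

1. *Let $k\in\mathcal K$ have a doubling spectral density. Then $f_{\mathrm D_n,\lambda_n}(X)-f^*(X)\to0$ in probability, whenever $(\lambda_n)$ is admissible and $\|\mathrm P_n-\mathrm P\|_{\rm tv}\to0$.*
2. *For every other $k\in\mathcal K$, and for the kernels of Theorem 4, there are an admissible $(\lambda_n)$ and distributions $\mathrm P_n=(1-\varepsilon_n)\mathrm P+\varepsilon_n\mathrm Q_n$ with $\varepsilon_n\to0$ such that $|f_{\mathrm D_n,\lambda_n}(X)|\to\infty$ in probability. For exponentially decaying $\kappa$, and for the kernels of Theorem 4, every admissible sequence can be used.*

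## 3. Examples

We first apply Theorem 2 to common kernels. The statements hold at every regular $\mathrm P$ and for every loss as in Section 1.

**Corollary 6**

1. *The SVM is robustly consistent for all Matérn kernels, for $e^{-|x|^\alpha}$ with $0<\alpha<2$, and for the sum of a Gaussian kernel and any positive multiple of one of these kernels.*
2. *For every infinitely differentiable $k\in\mathcal K$, the SVM collapses along some null sequence. For Gaussian kernels and for $(1+|x|^2)^{-\beta}$, $\beta>0$, it collapses along every null sequence.*

In the power exponential family, robustness is therefore lost exactly at $\alpha=2$. It is regained by adding an arbitrarily small Laplace component.

Corollary 6 might suggest that finite smoothness is the relevant property. The following sums of Gaussian kernels show that it is not.

**Corollary 7** *Let $\nu>0$, $\gamma_1\ge1$, $\gamma_{j+1}\ge2\gamma_j$ and $k(x)=\sum_{j\ge1}\gamma_j^{-\nu}e^{-\gamma_j|x|^2}$. If $\sup_j\gamma_{j+1}/\gamma_j<\infty$, then the SVM is robustly consistent. Otherwise it collapses along some null sequence.*

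Thus $\gamma_j=2^j$ gives a robust method and $\gamma_j=j!$ does not. For $\nu\le1$, neither kernel is twice differentiable at the origin.

## 4. Discussion

For fixed $\lambda$, a Lipschitz continuous loss and a bounded kernel suffice for the bias bound (1). Under vanishing regularization a further property of the kernel is needed. For the class $\mathcal K$ and regular distributions, we identified it as the doubling condition. Fast spatial decay is no substitute, since even compactly supported kernels can collapse.

Our results are qualitative and give no rate in $\varepsilon$. They concern a fixed kernel, so bandwidths that shrink with $n$ are not covered, and neither are singular input distributions. The contaminations that cause collapse depend on $\lambda$, as is usual for a maximum bias. Theorem 4 does not decide the Wendland kernels for $d\le2$. A criterion for all translation invariant kernels remains open, and the proof of Theorem 4 shows that it must take singularities of $k$ away from the origin into account.

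## Appendix A. Proofs

We write $|A|$ for Lebesgue measure, $B(x,r)$ for balls, $B_r=B(0,r)$, and $\|\mu\|$ for the total variation norm. We put $p_\infty=\|p\|_\infty$. Rescaling $\lambda$, we may assume $|L|_1\le1$ and $k(0)\le1$. The slopes $\ell_\pm=\lim_{r\to\infty}\psi(\pm r)/r$ are positive, and we set $\ell=\min\{\ell_+,\ell_-\}$. For the maximal function, Vitali's covering lemma and the Hilbert transform we refer to Stein (1970).

### A.1 Proofs for Section 2

We use the following representer theorem (Christmann et al., 2009, Thm. 7), in which $\Phi(x)=k(\cdot-x)$.

**Theorem 8** *For every distribution $\mathrm P$ and every $\lambda>0$ there is a measurable function $h$ with $h(x,y)\in\partial L(y,\cdot)(f_{\mathrm P,\lambda}(x))$ for all $(x,y)$, and hence $|h|\le|L|_1$, such that*
$$2\lambda f_{\mathrm P,\lambda}=-\mathbb E_{\mathrm P}h\Phi,\qquad \|f_{\mathrm P,\lambda}-f_{\mathrm P',\lambda}\|_{\mathcal H}\le\lambda^{-1}\|\mathbb E_{\mathrm P}h\Phi-\mathbb E_{\mathrm P'}h\Phi\|_{\mathcal H}\quad\text{for all }\mathrm P'.$$

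#### A.1.1 Estimates for Doubling Kernels

In this subsection $k\in\mathcal K$ is integrable, and $a:=1/\kappa$ satisfies $a(2r)\le\Delta\,a(r)$ for all $r\ge0$. We write $a(\xi)=a(|\xi|)$ and $s=\log_2\Delta$. Then $a(0)>0$, $a$ increases to infinity, and $a(tr)\le\Delta t^sa(r)$ for $t\ge1$. Moreover,

$$\|f\|_{\mathcal H}^2=(2\pi)^{-d}\int a\,|\hat f|^2,\qquad \langle k*\sigma,f\rangle_{\mathcal H}=\int\sigma f\quad(\sigma\in L_2,\ f\in\mathcal H).$$

Constants $C$ depend only on $d$, $\Delta$ and the order of the derivatives involved. The function $a(\cdot/r)/a(1/r)$ belongs to a kernel of the same kind with the same $\Delta$, which will allow us to rescale. We fix a smooth radial $\chi$ with $0\le\chi\le1$, $\chi=1$ on $B_1$ and $\chi=0$ outside $B_{3/2}$.

The first lemma controls the interaction between distant regions. Fix an integer $N>d+s$ and put

$$J(z)=\sum_{l\in\mathbb Z}\beta_l\,2^{ld}(1+2^l|z|)^{-N},\qquad \beta_l=a(2^{l+1})-a(2^{l-2}).$$

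Then $J$ is radially decreasing and $J(z/2)\le2^NJ(z)$.

**Lemma 9** *For $\alpha\neq0$, $\xi\ne0$ and $r>0$,*
$$|\partial^\alpha\kappa(\xi)|\le C|\xi|^{-|\alpha|}\kappa(\xi),\qquad |\partial^\alpha a(\xi)|\le C|\xi|^{-|\alpha|}\big(a(\xi)-a(\xi/2)\big), \tag{4}$$
$$\int_{|z|>r}J(z)\,dz\le C\,a(1/r). \tag{5}$$
*If $F,G\in\mathcal H$ and the support of $F$ is compact and disjoint from that of $G$, then*
$$|\langle F,G\rangle_{\mathcal H}|\le C\iint|F(y)|\,J(y-z)\,|G(z)|\,dy\,dz. \tag{6}$$

**Proof.** For $c>0$ we have

$$|\xi|^{|\alpha|}\,|\partial^\alpha e^{-c|\xi|^2}|\le C\sum_{i=1}^{|\alpha|}(c|\xi|^2)^ie^{-c|\xi|^2}\le C\big(e^{-c|\xi|^2/4}-e^{-c|\xi|^2}\big).$$

By (3), this gives $|\partial^\alpha\kappa|\le C|\xi|^{-|\alpha|}\kappa\,q$, where $q(\xi)=\kappa(\xi/2)/\kappa(\xi)-1\le\Delta$. Every term of $\partial^\alpha(1/\kappa)$ is a multiple of $a$ times a non-empty product of factors $\partial^{\alpha'}\kappa/\kappa$. Hence $|\partial^\alpha a|\le C|\xi|^{-|\alpha|}a\,q$. Since $a(\xi)q(\xi)\le\Delta(a(\xi)-a(\xi/2))$, we obtain (4).

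The integral in (5) is at most $C\sum_l\beta_l\min\{1,(2^lr)^{d-N}\}$. The terms with $2^lr\le1$ telescope to at most $3a(2/r)$. For the other terms we use $\beta_l\le C(2^lr)^sa(1/r)$. This proves (5).

Let $\varphi_l=\chi(2^{-l}\cdot)$. Summation by parts gives, for $\xi\neq0$,

$$\varphi_j\,a=\sum_{l\le j}(\varphi_l-\varphi_{l-1})\big(a-a(2^l)\big)-\sum_{l<j}\big(a(2^{l+1})-a(2^l)\big)\varphi_l+a(2^j)\varphi_j .$$

The terms with index $l$ in the two sums are supported in $B_{2^{l+1}}$. By (4), their derivatives of order $\alpha$, including $\alpha=0$, are bounded by $C\beta_l2^{-l|\alpha|}$. Their inverse Fourier transforms are therefore bounded by $C\beta_l2^{ld}(1+2^l|z|)^{-N}$. The inverse Fourier transform of $a(2^j)\varphi_j$ tends to zero in $L_1(|z|>\delta)$ for each $\delta>0$. Letting $j\to\infty$ in $\int\varphi_j\,a\,\hat F\,\overline{\hat G}$ yields (6). ■

The second lemma replaces a contamination by a small square integrable function, at the cost of a small exceptional set.

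**Lemma 10** *For every finite signed measure $\mu$ there is $g\in L_2$ with*
$$\|g\|_2^2\le C\|\mu\|\qquad\text{and}\qquad|\{k*\mu\ne k*g\}|\le C\|\mu\| .$$

**Proof.** We first construct, for each $r>0$, a function $g_r$ with

$$k=k*g_r\ \text{ outside }B_{2r},\qquad |g_r(x)|\le Cr^{-d}(1+|x|/r)^{-d-1}. \tag{7}$$

By rescaling we may assume $r=1$ and $a(1)=1$. Let $k^>$ be the inverse Fourier transform of $(1-\chi)\kappa$. By (4), the derivatives of order $\alpha$ of this symbol are bounded by $C(1+|\xi|)^{-|\alpha|}$. Hence the Schwartz seminorms of $(1-\chi)k^>$ are bounded in terms of $d$ and $\Delta$. The same is true for $S=(1-\chi)k^>-c\chi$, where $c$ is chosen such that $\hat S(0)=0$.

Define $\hat g_1=\chi+a\hat S$. Then $k-k*g_1=k^>-S$ vanishes outside $B_2$. By (4) and $\hat S(0)=0$,

$$|\partial^\alpha(a\hat S)(\xi)|\le C|\xi|^{-|\alpha|}\min\{|\xi|,|\xi|^{-d-1}\}.$$

Decomposing into dyadic annuli, we see that the inverse Fourier transform of $a\hat S$ is bounded by

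$$C\sum_{l\in\mathbb Z}\min\{2^l,2^{-l(d+1)}\}\,2^{ld}(1+2^l|x|)^{-d-2}\le C(1+|x|)^{-d-1}.$$

This proves (7).

Now let $I$ run through the maximal dyadic cubes with $|\mu|(I)>|I|$. Denote their side lengths by $r_I$ and the restrictions of $\mu$ by $\mu_I$. Then $\sum|I|\le\|\mu\|$ and $|\mu|(I)\le2^d|I|$. Outside these cubes $\mu$ has a density $g^0$ with $|g^0|\le1$, so $\|g^0\|_2^2\le\|\mu\|$. Put $g=g^0+\sum_Ig_{r_I}*\mu_I$. For $F\in L_2$ with maximal function $\mathcal MF$, (7) gives

$$\sum_I\int|g_{r_I}*\mu_I|\,|F|\le C\sum_I|I|\inf_I\mathcal MF\le C\|\mu\|^{1/2}\|F\|_2 .$$

Thus $\|g\|_2^2\le C\|\mu\|$. By (7), $k*\mu=k*g$ outside the union of the concentric cubes $5I$. ■

We now study functions $u=-k*\sigma$, $\sigma\in L_2$, which satisfy

$$\sigma u\ \ge\ |u|-\eta-b\,|u|\qquad\text{almost everywhere} \tag{8}$$

for a constant $\eta>0$ and a locally square integrable function $b\ge0$. Later $u$ will be a multiple of the error of the SVM. The term $|u|$ will come from the good data, and $b$ from the contamination and the regions without good data.

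Let $\|f\|_{(r)}^2=(2\pi)^{-d}\int a(|\xi|+1/r)|\hat f(\xi)|^2d\xi$ and $\chi_{x,r}=\chi((\cdot-x)/r)$. For dyadic $r$, that is $r\in2^{\mathbb Z}$, define

$$e(x,r)=\frac{a(1/r)}{r^d}\Big(\|\chi_{x,r}u\|_{(r)}^2+\int\chi_{x,r}^2|u|\Big),$$

$$T(x,r)=\int_{|z-x|>r}J(z-x)|u(z)|\,dz,\qquad b[x,r]=\Big(r^{-d}\int_{B(x,2r)}b^2\Big)^{1/2}.$$

**Lemma 11** *There are $c_0,\theta_0\in(0,1)$, depending only on $d$ and $\Delta$, with the following property. If (8) holds, $0<\theta\le\theta_0$, and*
$$e(x,2r)\le\theta,\qquad T(x,2r)\le c_0,\qquad b[x,r]\le\theta,\qquad a(1/r)\,\eta\le c_0\theta,$$
*then $e(x,r)\le\theta$.*

**Proof.** Replace $a$, $u$, $\sigma$, $b$, $\eta$ by $a(\cdot/r)/a(1/r)$, $a(1/r)u(x+r\,\cdot)$, $\sigma(x+r\,\cdot)$, $b(x+r\,\cdot)$, $a(1/r)\eta$. This preserves the hypotheses and the assertion. We may thus assume $x=0$, $r=1$ and $a(1)=1$.

Write $a_*(\xi)=a(1+|\xi|)\ge1$. Since

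$$a_*(\xi)\le\Delta(1+|\xi-\zeta|)^s\,a_*(\zeta), \tag{9}$$

multiplication by a fixed test function is bounded for $\|\cdot\|_{(1)}$. Fix a smooth $\tilde\chi$ with values in $[0,1]$, equal to $1$ on $B_{7/4}$ and supported in $B_2$. Put $U=\tilde\chi u$ and $F=\chi u=\chi U$. The hypothesis $e(0,2)\le\theta$ gives

$$\|U\|_{(1)}^2+\|F\|_{(1)}^2+\int_{B_2}|u|\le C\theta,\qquad\text{and hence}\qquad|\hat U|+|\hat F|\le C\theta. \tag{10}$$

Multiply (8) by $\chi^2$ and integrate. As $\int\chi^2u\sigma=-\langle\chi F,u\rangle_{\mathcal H}$ and $\int\chi^2b|u|\le\theta\|U\|_2$, we obtain

$$\langle\chi F,U\rangle_{\mathcal H}+\langle\chi F,u-U\rangle_{\mathcal H}+\int\chi^2|u|\le C\eta+C\theta^{3/2}. \tag{11}$$

For $|y|\le3/2$ and $|z|\ge7/4$ we have $J(y-z)\le CJ(z)$, and $J(z)\le C$ by (5). Therefore (6) and (10) yield

$$|\langle\chi F,u-U\rangle_{\mathcal H}|\le C(c_0+\theta)\int\chi^2|u|\le\tfrac12\int\chi^2|u|, \tag{12}$$

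provided that $c_0$ and $\theta_0$ are small.

For the first term of (11) we use

$$\langle\chi F,U\rangle_{\mathcal H}-\|F\|_{\mathcal H}^2=(2\pi)^{-2d}\iint\hat\chi(\xi-\zeta)\big(a(\xi)-a(\zeta)\big)\hat F(\zeta)\overline{\hat U(\xi)}\,d\xi\,d\zeta$$

and

$$|a(\xi)-a(\zeta)|\le C\,\frac{(1+|\xi-\zeta|)^{s+1}}{1+|\xi|}\sqrt{a_*(\xi)a_*(\zeta)} .$$

If $|\xi|\ge1$ and $|\xi-\zeta|\le|\xi|/2$, this inequality follows from (4). Otherwise $1+|\xi|\le2(1+|\xi-\zeta|)$, and it follows from (9). We apply Young's inequality, split the frequencies at $|\xi|=K\ge1$, and use (10). This gives

$$\big|\langle\chi F,U\rangle_{\mathcal H}-\|F\|_{\mathcal H}^2\big|\le C\|F\|_{(1)}\Big\|\frac{\sqrt{a_*}\,\hat U}{1+|\xi|}\Big\|_2\le\frac{C\theta}K+C_K\theta^{3/2}. \tag{13}$$

Finally, splitting at $|\xi|=1$ shows that $\|F\|_{(1)}^2\le\Delta\|F\|_{\mathcal H}^2+C\theta^2$. Together with (11) to (13) we get

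$$e(0,1)\le C(c_0+1/K)\,\theta+C_K\theta^{3/2}.$$

Choose first $c_0$ and $1/K$ small, and then $\theta_0$ small. ■

Lemma 11 can be iterated as long as the tail $T$ stays small. The next result shows that the iteration is interrupted only on a small set.

**Proposition 12** *Let $u_n=-k*\sigma_n$ satisfy (8) with $\eta_n$ and $b_n$. Assume that $\|u_n\|_{\mathcal H}\to0$, $\eta_n\to0$ and $\|b_n-b\|_2\to0$, where $b$ is bounded and vanishes on a measurable set $E\subset B_R$. Then, for all $\Lambda>0$,*
$$\limsup_{n\to\infty}\big|\{x\in E:|u_n(x)|>\Lambda\eta_n\}\big|\le C\,|B_{R+1}|/\Lambda .$$

**Proof.** Fix $\theta\in(0,\theta_0]$. By Lebesgue's differentiation theorem there is a dyadic $r_0\le1$ such that $b[x,r]\le\theta/2$ for all $r\le r_0$ and all $x\in E$ outside a set of measure at most $\theta$. Let

$$G_n=\{x\in E:\ b_n[x,r]\le\theta\text{ for all dyadic }r\le r_0\}.$$

The weak type maximal inequality for $(b_n-b)^2$ gives $|E\setminus G_n|\le2\theta$ for large $n$. For large $n$ we also have $e(x,r_0)\le\theta$ and $T(x,r_0/8)\le\theta$ for all $x$, because $\|u_n\|_{\mathcal H}\to0$. Likewise $a(4/r_0)\eta_n\le c_0\theta$ for large $n$. We fix such an $n$, drop the index, and assume without loss of generality that $G\neq\emptyset$.

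Let $r_*\le r_0/4$ be the smallest dyadic number with $a(1/r_*)\eta\le c_0\theta$. By minimality,

$$\theta/a(1/r_*)\le\Delta\eta/c_0. \tag{14}$$

For $x\in G$, let $r(x)$ be the largest dyadic $r\in[r_*,r_0]$ with $T(x,r)>c_0$. Put $r(x)=r_*$ if there is none. By Lemma 11 and induction, $e(x,r)\le\theta$ for all dyadic $r\in[r(x),r_0]$. For these $r$ we thus have

$$\int_{B(x,r)}|u|\le\theta\,r^d/a(1/r). \tag{15}$$

Define the $1$-Lipschitz function $\varrho(z)=\inf_{x\in G}(r(x)+|x-z|)\ge r_*$ and the set $Z=\{\varrho\le r_0/4\}$. We claim that

$$\int_Z|u(z)|\,a(1/\varrho(z))\,dz\le C\theta\,|B_{R+1}|. \tag{16}$$

For $z\in Z$, choose $x\in G$ with $r(x)+|x-z|\le\frac32\varrho(z)$, and a dyadic $r\in[2\varrho(z),4\varrho(z))$. Then $r\in[r(x),r_0]$ and $B(z,\varrho(z)/2)\subset B(x,r)$. On the smaller ball we have $\varrho\ge\varrho(z)/2$. Hence (15) implies

$$\int_{B(z,\varrho(z)/2)}|u|\,a(1/\varrho)\le C\theta\,\varrho(z)^d .$$

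By Vitali's lemma, $Z$ is covered by balls $B(z_i,\varrho(z_i)/2)$, $z_i\in Z$, such that the balls $B(z_i,\varrho(z_i)/10)$ are disjoint. The latter lie in $B_{R+1}$, and summation proves (16).

Let $S=\{x\in G:r(x)>r_*\}$, so that $T(x,r(x))>c_0$ on $S$. If $x\in G$ and $r(x)<|z-x|\le r_0/8$, then $\varrho(z)<2|z-x|$, and in particular $z\in Z$. Fubini's theorem, (5) and (16) give

$$c_0|S|\le\int_GT(x,r(x))\,dx\le\theta|G|+\int_Z|u(z)|\int_{|x-z|>\varrho(z)/2}J(z-x)\,dx\,dz\le C\theta|B_{R+1}| .$$

On $G\setminus S$ we have $\varrho=r_*$. Thus (14) and (16) yield $\int_{G\setminus S}|u|\le C\eta|B_{R+1}|$. By Markov's inequality,

$$|\{x\in E:|u|>\Lambda\eta\}|\le2\theta+C(\theta+1/\Lambda)|B_{R+1}| .$$

Let $n\to\infty$ and then $\theta\to0$. ■

#### A.1.2 Robust Consistency

**Proof of Theorem 2, part 1.** Let $\|\mathrm P_n-\mathrm P\|\to0$, $\lambda_n\to0$ and $f_n=f_{\mathrm P_n,\lambda_n}$. Take $h_n$ from Theorem 8 for $\mathrm P_n$. Let $w_n(x)=p(x)\int h_n(x,y)\,d\mathrm P(y|x)$, and let $\mu_n$ be the $x$-marginal of $h_n\,d(\mathrm P_n-\mathrm P)$. Then

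$$2\lambda_nf_n=-k*(w_n+\mu_n),\qquad|w_n|\le p,\qquad\|\mu_n\|\to0 .$$

By (1) and $\lambda\|f_{\mathrm P,\lambda}\|_{\mathcal H}^2\le\mathbb E_{\mathrm P}|Y|$, we also have $\|\lambda_nf_n\|_{\mathcal H}\to0$.

*Step 1: the good data.* Fix $t,\delta>0$, a radius $R$ with $\mathrm P_X(B_R)>1-\delta$, and $\eta\in(0,t)$. The function

$$c(x)=\frac{2p(x)}\eta\min_\pm\big(C_x(f^*(x)\pm\eta/2)-C_x(f^*(x))\big)$$

is positive $\mathrm P_X$-almost everywhere. Choose a constant $c>0$ with $\mathrm P_X(\{x\in B_R:c(x)\ge c\})>1-\delta$. Test functions are dense for convergence in probability. Hence there are $f_0\in C_c^\infty$ and $E\subset B_R$ with $\mathrm P_X(E)>1-\delta$ such that

$$c(x)\ge c\qquad\text{and}\qquad(c+p_\infty)|f_0(x)-f^*(x)|\le c\eta/2\qquad\text{for }x\in E .$$

By the subgradient inequality and the convexity of $C_x$, we have on $E$

$$w_n\,(f_n-f_0)\ge p\,\big(C_x(f_n)-C_x(f_0)\big)\ge c\big(|f_n-f^*|-\tfrac\eta2\big)-p_\infty|f_0-f^*|\ge c\big(|f_n-f_0|-\eta\big). \tag{17}$$

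*Step 2: reduction to an integrable kernel.* Write $k=k_0+k_1$, where $k_0$ and $k_1$ correspond to $\gamma\le1$ and $\gamma>1$ in (2). Denote their spectral densities by $\kappa_0,\kappa_1$ and their RKHSs by $\mathcal H_0,\mathcal H_1$. For $r\ge1$ we have $\kappa_0(r)=O(e^{-r^2/8})$, whereas the doubling function $\kappa$ is bounded below by a multiple of a power of $r$. Hence $\kappa_1/\kappa\to1$ at infinity. As $\kappa_1$ is positive and continuous on $[0,\infty)$, the kernel $k_1$ satisfies the assumptions of Section A.1.1. Furthermore,

$$\|k_0*(w_n+\mu_n)\|_{\mathcal H_0}^2+\|k_1*(w_n+\mu_n)\|_{\mathcal H_1}^2=\|2\lambda_nf_n\|_{\mathcal H}^2\to0. \tag{18}$$

Since $k_0$ is smooth, the norm of $\mathcal H_0$ controls the supremum of every derivative. The functions

$$\chi_{0,R}\cdot\big(k_0*(w_n+\mu_n)\big)+2\lambda_nf_0$$

therefore have a common compact support and tend to zero with all derivatives. Because $1/\kappa_1$ grows at most polynomially, they can be written as $k_1*g_n'$ with $\|g_n'\|_2\to0$.

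*Step 3: conclusion.* Let $g_n$ be given by Lemma 10 for $k_1$ and $\mu_n$. Put

$$\sigma_n=(w_n+g_n+g_n')/c,\qquad u_n=-k_1*\sigma_n,\qquad\eta_n=2\lambda_n\eta/c .$$

Then $\sigma_n\in L_2$. Also $\|u_n\|_{\mathcal H_1}\to0$, by (18) and because $\|\mu_n\|$, $\|g_n\|_2$ and $\|g_n'\|_2$ tend to zero. On $E_n=E\cap\{k_1*\mu_n=k_1*g_n\}$ we have $u_n=2\lambda_n(f_n-f_0)/c$, and $|E\setminus E_n|\to0$.

Using (17) on $E_n$ and $|w_n|\le p_\infty$ elsewhere, we see that (8) holds with

$$b_n=|g_n+g_n'|/c+(1+p_\infty/c)\mathbf 1_{\mathbb R^d\setminus E_n}.$$

Thus Proposition 12 applies with $b=(1+p_\infty/c)\mathbf 1_{\mathbb R^d\setminus E}$. On $E_n$, the inequality $|f_n-f^*|>t$ implies $|u_n|>\eta_n\,t/(2\eta)$. Consequently,

$$\limsup_{n\to\infty}\mathrm P_X(|f_n-f^*|>t)\le\delta+Cp_\infty|B_{R+1}|\,\eta/t ,$$

where $C$ depends only on $d$ and $k$. Let $\eta\to0$ and then $\delta\to0$. ■

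#### A.1.3 Collapse

We need two lemmas. The first one describes the effect of very large outliers and holds for every bounded continuous kernel $k(x-x')$.

**Lemma 13** *Let $\mathrm P$ be regular, $\varepsilon\in(0,1)$, $t>0$, and let $\mu$ be a signed measure with $\|\mu\|\le\varepsilon\ell$. Then*
$$\liminf_{\lambda\downarrow0}\ \sup_{\mathrm Q}\ \mathrm P_X\big(|f_{(1-\varepsilon)\mathrm P+\varepsilon\mathrm Q,\lambda}|>t\big)\ \ge\ \inf_{|w|\le p}\mathrm P_X(k*\mu\ne k*w).$$

**Proof.** Define the distribution $\mathrm Q_\lambda$ by

$$\varepsilon\mathrm Q_\lambda=\ell_-^{-1}\,\mu^+\otimes\delta_{1/\lambda}+\ell_+^{-1}\,\mu^-\otimes\delta_{-1/\lambda}+\varepsilon'\mathrm P,$$

where $\varepsilon'\in[0,\varepsilon]$ adjusts the total mass. Let $f_\lambda$ be the SVM for $(1-\varepsilon)\mathrm P+\varepsilon\mathrm Q_\lambda$. Theorem 8 gives $\|f_\lambda\|_\infty\le1/(2\lambda)$. The subgradients at $y=1/\lambda$ and $y=-1/\lambda$ therefore tend uniformly to $-\ell_-$ and $\ell_+$, respectively. Hence

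$$2\lambda f_\lambda=k*(\mu-w_\lambda)+o(1)\quad\text{uniformly, with }|w_\lambda|\le p .$$

Every null sequence has a subsequence along which $w_\lambda/p$ converges weakly in $L_2(\mathrm P_X)$ to some $w/p$ with $|w|\le p$. Along this subsequence $2\lambda f_\lambda\to k*(\mu-w)$ pointwise. Thus $|f_\lambda|\to\infty$ wherever the limit is not zero, and Fatou's lemma gives the assertion. ■

The second lemma says that an entire function with growth rate $N$ rarely changes by a large factor over a distance of order $1/N$.

**Lemma 14** *Let $N\ge1$, and let $F$ be entire on $\mathbb C^d$ with $|F(z)|\le e^{N(1+|\operatorname{Im}z|)}$. Let $1\le t<t'$ and $v\in\mathbb R^d$ with $0<|v|\le1$. Then*
$$\big|\{x\in B_R:|F(x)|\le t,\ |F(x+v)|\ge t'\}\big|\le\frac{C_{R,d}\,N|v|}{\log(t'/t)} .$$

**Proof.** By Fubini's theorem it suffices to consider a line parallel to $v$ that meets the set. Parametrize it by arc length in the direction of $v$, with origin at a point $x+v$ as in the statement. The restriction $G$ of $F$ then satisfies $|G(0)|\ge1$, and all relevant points lie in $[-R',R']$, where $R'=2R+1$.

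By Jensen's formula, $G$ has $O(N)$ zeros $z_i$ in $|z|\le2R'$. Landau's lemma (Titchmarsh, 1986, Sec. 3.9, Lemma $\alpha$), applied on $|z|\le4R'$, gives $G'/G=\sum_i(z-z_i)^{-1}+O(N)$ for $|z|\le R'$. The implied constants depend only on $R$. Hence

$$\log\Big|\frac{G(x+|v|)}{G(x)}\Big|=\int\log\Big|\frac{x+|v|-y}{x-y}\Big|\,d\omega(y)+O(N|v|).$$

Here $\omega$ is the sum of the Poisson measures of the points $z_i$ on $\mathbb R$, with Dirac measures for real zeros. The integral is $\pi$ times the Hilbert transform of $\mathbf 1_{[-|v|,0]}*\omega$, a function with $L_1$-norm $O(N|v|)$.

If the bound on the error term is at most $\frac12\log(t'/t)$, then the assertion follows from the weak type $(1,1)$ inequality for the Hilbert transform. Otherwise it is trivial for a sufficiently large $C_{R,d}$. ■

**Proof of Theorem 2, part 2.** *Case 1: $\kappa$ decays exponentially.* Then $k$ extends to a bounded holomorphic function on a strip around $\mathbb R^d$. Take $\mu=\varepsilon\ell\,\delta_0$. For $|w|\le p$, the function $k*(\mu-w)$ is real analytic. It is not identically zero, because $\kappa>0$ and $\mu\ne w\,dx$. Its zero set is thus a Lebesgue null set, and Lemma 13 gives collapse along every null sequence.

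*Case 2: $\kappa$ does not decay exponentially.* By monotonicity, $\kappa(2^j)>e^{-2^j}$ for infinitely many $j$. We claim that there are $N_n\to\infty$ with

$$\kappa(N_n)\ge e^{-N_n},\qquad\kappa(2N_n)/\kappa(N_n)\to0 .$$

If $\kappa(2^j)>e^{-2^j}$ for all large $j$, this follows because $\kappa(2^j)/\kappa(2^{j+1})$ is unbounded. Otherwise there are infinitely many $j$ such that the inequality holds for $j$ and fails for $j+1$. For these $j$ we have $\kappa(2^{j+1})/\kappa(2^j)\le e^{-2^j}$, which proves the claim.

Put $\lambda_n=\max\{\sqrt{\kappa(N_n)\kappa(2N_n)},\,e^{-2N_n}\}$. Then

$$\lambda_n/\kappa(N_n)\to0,\qquad\kappa(2N_n)/\lambda_n\to0,\qquad\lambda_n\ge e^{-2N_n}. \tag{19}$$

Recall that the elements of $\mathcal H$ have the form $f(x)=\int e^{ix\cdot\xi}\tilde f(\xi)\,dm(\xi)$ with $\|f\|_{\mathcal H}=\|\tilde f\|_{L_2(m)}$.

*Step 1: the contamination.* Fix $\varepsilon,\delta\in(0,1)$ and $t,R>0$, and put $\beta=\delta\varepsilon\ell/16$. Choose $j$ so large that the periodic function $q(x)=\prod_{i=1}^d\cos^{2j}(\pi x_i)$ has mean less than $\beta$. Let

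$$K=4\pi j\sqrt d,\qquad q_n(x)=q(N_nx/K),\qquad\vartheta=|\{x\in[0,1)^d:q(x)\ge1-\beta\}|>0 .$$

The spectrum of $q_n$ lies in $|\xi|\le N_n/2$. The sets $S_n=B_{R+1}\cap\{q_n\ge1-\beta\}$ satisfy $|S_n|\to\vartheta|B_{R+1}|$.

Let $M>4(t+1)$ be so large that $\beta M\ge\mathbb E_{\mathrm P}|Y|+1$ and $\psi(-M/2)\ge\ell M/4$. Let $\mathrm Q_n$ be the uniform distribution on $S_n\times\{M\}$, and put $f_n=f_{(1-\varepsilon)\mathrm P+\varepsilon\mathrm Q_n,\lambda_n}$.

*Step 2: the SVM follows the outliers.* Choose a Schwartz function $\zeta$ with compact spectrum, $0\le\zeta\le1$, and $\zeta\ge1-\beta$ on $B_{R+1}$. For large $n$, the spectrum of $g_n=M\zeta q_n$ lies in $B_{N_n}$. Hence, by (19),

$$\lambda_n\|g_n\|_{\mathcal H}^2\le M^2\|\zeta\|_2^2\,\lambda_n/\kappa(N_n)\to0 .$$

Further, $|g_n-M|\le2\beta M$ on $S_n$. By the Riemann–Lebesgue lemma, $\mathbb E_{\mathrm P}|g_n(X)|\le\beta M$ for large $n$. Comparing $f_n$ with $g_n$ and using $L\ge0$, we obtain for large $n$

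$$\varepsilon\,\mathbb E_{\mathrm Q_n}\psi(f_n(X)-M)+\lambda_n\|f_n\|_{\mathcal H}^2\le4\beta M. \tag{20}$$

In particular,

$$|S_n\cap\{f_n<M/2\}|\le\frac{16\beta}{\varepsilon\ell}|S_n|=\delta|S_n|. \tag{21}$$

*Step 3: the SVM is nearly band-limited.* Let $F_n$ be the part of $f_n$ with frequencies $|\xi|\le2N_n$. By (19) and (20),

$$\|f_n-F_n\|_2^2\le\kappa(2N_n)\|f_n\|_{\mathcal H}^2\to0. \tag{22}$$

The function $F_n$ is entire, and for large $n$

$$|F_n(z)|\le\|f_n\|_{\mathcal H}\,e^{2N_n|\operatorname{Im}z|}\le e^{2N_n(1+|\operatorname{Im}z|)} .$$

*Step 4: the SVM stays large between the outliers.* Let $A_n=B_R\cap\{|F_n|\le t+1\}$, and let $V$ be uniformly distributed on the period cell $[0,K/N_n)^d$. For large $n$ we have $|V|\le1$, and then $x+V\in S_n$ with probability $\vartheta$ for each $x\in B_R$. Therefore

$$\vartheta|A_n|\le\mathbb E\big|\{x\in A_n:F_n(x+V)\ge M/4\}\big|+|S_n\cap\{F_n<M/4\}| .$$

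We bound the first term by Lemma 14 and the second by (21) and (22). Using (22) once more, we get

$$\limsup_{n\to\infty}\mathrm P_X(|f_n|\le t)\le\mathrm P_X(\mathbb R^d\setminus B_R)+p_\infty\Big(\delta|B_{R+1}|+\frac{C_{R,d}\,K}{\vartheta\log\big(M/(4t+4)\big)}\Big).$$

Neither $K$ nor $\vartheta$ depends on $M$. The right hand side becomes arbitrarily small if we choose first $R$, then $\delta$, and then $M$. ■

**Proof of Remark 3.** Part 2 was shown in Case 2 above. For part 1, take $\mathrm P_n\to\mathrm P$ in total variation and arbitrary $\lambda_n>0$. Passing to a subsequence, we may assume that $\lambda_n$ is bounded away from zero or tends to zero. In the first case we use (1). In the second case both $f_{\mathrm P_n,\lambda_n}$ and $f_{\mathrm P,\lambda_n}$ converge to $f^*$ in probability. ■

**Proof of Theorem 4.** Put $n_1=d+2j+1$ and $n_0=\lfloor d/2\rfloor+2j+1$. Since $d\ge3$, we have $n_1-n_0=\lceil d/2\rceil\ge2$. By the bound on $\hat k$, convolution with $k$ maps $L_2$ boundedly into the Sobolev space $W^{n_1,2}$. Thus $\Gamma g:=\partial_1^{n_1}(k*g)$ is bounded on $L_2$.

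Let $\mu\in C_c^\infty$ and $|w|\le p$. The weak derivatives of a Sobolev function vanish almost everywhere on its zero set. Applying this $n_1$ times gives $\Gamma\mu=\Gamma w$ almost everywhere on $\{k*\mu=k*w\}$. For all $\Lambda>0$ we obtain

$$\mathrm P_X(k*\mu=k*w)\le\mathrm P_X(|\Gamma\mu|\le\Lambda)+p_\infty\|\Gamma\|^2\|p\|_2^2/\Lambda^2 .$$

By Lemma 13 it therefore suffices to find, for given $\varepsilon,\delta,\Lambda>0$, a function $\mu\in C_c^\infty$ with $\|\mu\|_1\le\varepsilon\ell$ and $\mathrm P_X(|\Gamma\mu|\le\Lambda)\le3\delta$.

Let $\varphi$ be a smooth radial probability density supported in $B_1$, and let $\varphi_h=h^{-d}\varphi(\cdot/h)$. By its definition, $\phi_{d,j}(r)\sim c(1-r)^{n_0}$ as $r\uparrow1$, with $c>0$. Hence $h^{-n_0}k(v+hz)\to c(-v\cdot z)_+^{n_0}$ as $h\downarrow0$, uniformly for unit vectors $v$ and bounded $z$. Moving the derivatives onto $\varphi$, we obtain, uniformly for $|v|=1$ and $|r|\le1$,

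$$h^{n_1-n_0}\,(\Gamma\varphi_h)\big((1+hr)v\big)\to c\,v_1^{n_1}W^{(n_1)}(r),\qquad W(r)=\int(y_1-r)_+^{n_0}\varphi(y)\,dy .$$

The function $W^{(n_1)}$ is a non-zero multiple of a derivative of the marginal density of $\varphi$. It therefore does not vanish identically on $(-1,1)$. Consequently there is $c'>0$ such that, for all small $h$, the set

$$A_h=\{x\in B_2:|\Gamma\varphi_h(x)|\ge c'h^{-2}\}$$

has measure at least $c'h$.

Choose $R$ with $\mathrm P_X(B_R)\ge1-\delta$, and then $K$ with $\exp(-c'K/|B_{R+2}|)\le\delta$. Let $N=\lceil K/h\rceil$. Let $X_1,\dots,X_N$ be uniform on $B_{R+2}$ and $U_1,\dots,U_N$ be uniform on $[-1,1]$, all independent. Put

$$\mu=\frac{\varepsilon\ell}N\sum_{i=1}^NU_i\,\varphi_h(\cdot-X_i).$$

Fix $x\in B_R$. With probability at least $1-\delta$ there is an index $i$ with $x-X_i\in A_h$. Take the first such index and condition on all variables except $U_i$. The conditional probability of $|\Gamma\mu(x)|\le\Lambda$ is at most $\Lambda Nh^2/(c'\varepsilon\ell)$, which is less than $\delta$ for small $h$. By Fubini's theorem, some realization of $\mu$ has the required properties. ■

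**Proof of Corollary 5.** Theorem 8 gives

$$\mathbb E\|f_{\mathrm D_n,\lambda_n}-f_{\mathrm P_n,\lambda_n}\|_\infty\le\frac1{\lambda_n\sqrt n}\to0$$

for every admissible sequence. Part 1 thus follows from Theorem 2.

For part 2, take a sequence along which the SVM collapses. Repeating its terms sufficiently often preserves the collapse and makes the sequence admissible. A diagonal argument yields $\varepsilon_n\to0$, $t_n\to\infty$ and $\mathrm Q_n$ with $\mathrm P_X(|f_{\mathrm P_n,\lambda_n}|>t_n)\to1$, and the above bound transfers this to $f_{\mathrm D_n,\lambda_n}$. ■

### A.2 Calculations for Section 3

**Proof of Corollary 6.** A change of length scale does not affect the doubling condition. The Matérn kernel with smoothness $\nu>0$ has spectral density proportional to

$$(1+r^2)^{-\nu-d/2}=c\int_0^\infty u^{\nu+d/2-1}e^{-u}e^{-ur^2}\,du .$$

This is of the form (3) with a finite $\rho$, and it is doubling. For $0<\alpha<2$, the kernel $e^{-|x|^\alpha}$ belongs to $\mathcal K$ (Schoenberg, 1938) and has $\kappa(r)\sim cr^{-d-\alpha}$ with $c>0$ (Blumenthal and Getoor, 1960). Adding a Gaussian kernel does not change these asymptotics. This proves part 1.

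If $k$ is infinitely differentiable, then $m$ has moments of all orders. The decreasing function $\kappa$ then decays faster than every power and cannot be doubling. For a Gaussian kernel the decay is clearly at least exponential. For $(1+|x|^2)^{-\beta}$, the measure $\rho$ has density proportional to $\gamma^{\beta-1}e^{-\gamma}$. Inserting $\gamma/2+r^2/(8\gamma)\ge r/2$ into (3) gives $\kappa(r)=O(e^{-r/2})$. ■

**Proof of Corollary 7.** Let $b=\nu+d/2$ and $G(u)=u^be^{-u/4}$. Then

$$\pi^{-d/2}\kappa(r)=\sum_i\gamma_i^{-b}e^{-r^2/(4\gamma_i)}=r^{-2b}\sum_iG(r^2/\gamma_i).$$

The last sum is bounded above, because $\gamma_{i+1}\ge2\gamma_i$. If the ratios $\gamma_{i+1}/\gamma_i$ are bounded, then it is also bounded away from zero for $r\ge1$, and $\kappa$ is doubling.

Otherwise, let $j\to\infty$ along a subsequence with $\gamma_{j+1}/\gamma_j\to\infty$, and take $r=K\sqrt{\gamma_j}$ with $K$ fixed. Replacing $r$ by $2r$ multiplies each term of the first sum with $i\le j$ by at most $e^{-3K^2/4}$. The terms with $i>j$ contribute $O(\gamma_{j+1}^{-b})=o(\kappa(r))$. Hence $\limsup\kappa(2r)/\kappa(r)\le e^{-3K^2/4}$ along the subsequence. Since $K$ is arbitrary, $\kappa$ is not doubling. ■
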